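# Learning Explicit State Variables in Linear Recurrent Networks Leads to Teacher Forcing

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed Point Propagation (FPP) trains a recurrent neural network (RNN) by making its hidden states variables of the optimization, tied to the dynamics by a quadratic penalty of weight $\lambda$. Its existing guarantees either confine the variables to a ball of radius $r$ or send $\lambda$ to infinity. However, the method is run with a fixed $\lambda$ and no ball, and it is not known which predictor its objective then selects. We answer this question for linear RNNs with $k\ge2$ units and a scalar target. For every fixed $\lambda$, the minimizers converge as $r\to\infty$ to the *teacher-forced* predictor, the least-squares regression of each target on past targets and inputs. The transition to the ordinary RNN loss occurs only at $\lambda\asymp(r^2/k)^k$, and we determine it exactly. We also classify the stationary points of bounded spectral radius, and show that unprojected gradient flow reaches the teacher-forced predictor from an explicit open set. On a noisy long-memory problem that one unit solves optimally, every stable stationary point of FPP is essentially no better than predicting zero.

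## 1 Introduction

A recurrent network predicts from a state that it updates after every observation. There are two classical ways to fit one. The first runs the network on its own and minimizes its prediction error, usually by backpropagation through time (BPTT). The second, teacher forcing (Williams and Zipser, 1989), replaces the network's past outputs by the true targets during training. Teacher forcing is cheap, but with noisy targets it can give a network that predicts poorly on its own (Ljung, 1999).

Nath *et al.* (2020) proposed a third approach, FPP, which learns one state vector per time step together with the weights. They support it with two theorems. The first concerns convergence to stationarity when the variables are projected onto a ball, whose radius can be arbitrarily large. The second says that, as $\lambda\to\infty$, limits of approximate stationary points are stationary for the ordinary RNN loss. Their main experiments use $\lambda=1$ and no projection. This leaves a basic question: *what does FPP learn when $\lambda$ stays fixed and the ball is removed?*

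The closest theory is for feedforward networks with free hidden variables. Carreira-Perpiñán and Wang (2014) treat the large-penalty limit. Askari *et al.* (2018) note that rescaling the hidden variables changes the penalty weights. For predictive coding, Millidge *et al.* (2023) show that at fixed weights the optimal activities lie between the forward pass and the targets of target propagation. Innocenti *et al.* (2024) eliminate the activities from deep linear networks and study the saddles of the resulting rescaled loss. More recent work recovers backpropagation by taking the width to infinity (Innocenti *et al.*, 2026) or by adding multipliers (Seely and Gould, 2026). For linear RNNs, Hardt *et al.* (2018) analyze the ordinary loss. To our knowledge, no previous result identifies the recurrent predictor selected by a finite penalty.

In this paper we show that, for linear RNNs, this predictor is the teacher-forced one, even though the network is never given a target as input. The optimal weights form a delay line that amplifies a very small violation of the dynamics into a full correction of the output. The effective penalty is therefore of order $\lambda(k/r^2)^k$, and the limits $r\to\infty$ and $\lambda\to\infty$ do not commute. We prove this first for global minimizers, and then obtain the teacher-forcing limit for stationary points and for gradient flow.

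## 2 Problem Setting and Background

We fix a buffer of observations $o_1,\dots,o_n\in\mathbb R^d$ and targets $y_1,\dots,y_n\in\mathbb R$. The network has $k\ge2$ units, recurrent weights $A$, input weights $U$ and readout $\beta$. Given states $S=[s_0,\dots,s_n]$, define for $1\le i\le n$

$$\hat s_i=As_{i-1}+Uo_i,\qquad \hat y_i=\beta^\top\hat s_i,\qquad \rho_i=\hat y_i-y_i,\qquad w_i=s_i-\hat s_i .$$

Write $\theta=(A,U,\beta,S)$, $W=[w_1,\dots,w_n]$ and $\mu=\lambda/2$. The one-step FPP objective (Nath *et al.*, 2020, Equation 5) with squared loss, multiplied by $n$, is

$$L(\theta)=\|\rho\|^2+\mu\|W\|^2. \tag{1}$$

Norms are Euclidean or Frobenius unless stated otherwise. The ball is $\mathcal C_r=\{\|\theta\|\le r\}$. A point of $\mathcal C_r$ is *stationary* if a projected gradient step leaves it fixed. Equivalently, $\nabla L(\theta)=-2\nu\theta$ for some $\nu\ge0$, with $\nu=0$ if $\|\theta\|<r$.

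To describe the predictor independently of the basis, define

$$\det(I-zA)=\sum_{j=0}^k a_jz^j,\qquad v_0=\beta,\quad v_j=A^\top v_{j-1}+a_j\beta,\qquad b_j=U^\top v_j. \tag{2}$$

Here $a_0=1$, and $v_k=0$ by Cayley–Hamilton. When the network runs on its own, so that $W=0$, its outputs obey

$$\sum_{j=0}^k a_j\hat y_{i-j}=\sum_{j=0}^{k-1}b_j^\top o_{i-j},\qquad k<i\le n. \tag{3}$$

We call $(a,b)$ the *coefficients* of the network. Substituting the targets into (3) gives the teacher-forced errors

$$\varepsilon_i(a,b)=\sum_{j=0}^k a_jy_{i-j}-\sum_{j=0}^{k-1}b_j^\top o_{i-j},\qquad k<i\le n. \tag{4}$$

The *teacher-forced fit* $(a^*,b^*)$ minimizes $\|\varepsilon\|^2$ subject to $a_0=1$, and $R$ denotes the minimum. In system identification this is the least-squares ARX estimate.

**Assumption 1.** *The matrix with rows $(y_i,\dots,y_{i-k},o_i^\top,\dots,o_{i-k+1}^\top)$, $k<i\le n$, has full column rank.*

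We assume this throughout. It says that the inputs are sufficiently varied and that no recursion (3) fits the targets exactly. It gives $\|\varepsilon(a,b)\|\ge c\|(a,b)\|$ for some $c>0$, and it remains true for every smaller $k$.

Let $T_a$ be the $(n-k)\times n$ matrix with $(T_az)_i=\sum_ja_jz_{i-j}$. For $t\in[0,1]$ put

$$J_t(a,b)=\varepsilon^\top\big((1-t)I+t\,T_aT_a^\top\big)^{-1}\varepsilon. \tag{5}$$

Then $J_0$ is the teacher-forced loss. At the other end, $J_1$ is the squared distance from $y$ to the solutions of (3), and its infimum is that of the ordinary RNN loss with a free start state. The intermediate criteria belong to the misfit–latency family of Lemmerling and De Moor (2001).

## 3 An Amplifying Delay Line

We start with a construction that shows the mechanism. Take a gain $h>0$ and set $\beta=he_1$, $A=h\sum_{j<k}e_je_{j+1}^\top$ and $U=0$. Let coordinate $j$ of $s_i$ be $y_{i+j-1}/h^j$, reading targets outside the buffer as zero. Every prediction is then exact, and only the last coordinate violates the dynamics. Hence

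$$L\le\mu\|y\|^2h^{-2k}. \tag{6}$$

This network ignores its input, yet for $h>1$ its loss is exponentially small in the width. If the targets are nonnegative, the same computation holds with a ReLU activation. The weights have squared norm $kh^2$, which suggests the scale $(r^2/k)^k$.

The construction reflects a symmetry. An invertible matrix $Q$ acts by $\theta\mapsto(QAQ^{-1},QU,Q^{-\top}\beta,QS)$. This preserves $\rho$ and sends $W$ to $QW$. The derivative of the action at $I$ in direction $X$ is $X\cdot\theta=(XA-AX,XU,-X^\top\beta,XS)$, and

$$\langle\nabla L,X\cdot\theta\rangle=2\mu\operatorname{tr}(XWW^\top),\qquad \langle\theta,X\cdot\theta\rangle=-\operatorname{tr}(XM), \tag{7}$$

where $M=\beta\beta^\top+A^\top A-AA^\top-UU^\top-SS^\top$. Every stationary point therefore satisfies

$$\mu WW^\top=\nu M. \tag{8}$$

If $\nu=0$, then $W=0$, and the gradients in the states give $\rho_iA^\top\beta=0$ for all $i$. Assumption 1 excludes $\rho=0$, so $A^\top\beta=0$. We call such a network *memoryless*, since its prediction depends only on the current observation. Thus every stationary point with memory lies on the boundary of the ball, however large the ball is.

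Both ingredients have precedents. Ganguli *et al.* (2008) studied amplifying delay lines as a way to protect memory from noise. The matrix $M$ is the moment map of the action (Kempf and Ness, 1979), and it plays the role of the layer imbalance of Du *et al.* (2018). What remains is to find which coefficients accompany the delay line, and to show that stationary points cannot avoid it.

## 4 Convergence Results

We give three results. In each, the buffer and $k$ are fixed. Full proofs are in Appendix A.

### 4.1 From Teacher Forcing to the RNN Loss

We first allow the penalty to depend on the radius. Call a sequence $\theta_r\in\mathcal C_r$ *near-optimal* if $L(\theta_r)\sim\min_{\mathcal C_r}L$.

**Theorem 1.** *Let $r\to\infty$, and let $\mu=\mu_r>0$ satisfy*

$$t_r:=\frac{\mu}{\mu+(r^2/k)^k}\longrightarrow t\in[0,1].$$

*Then $\min_{\mathcal C_r}L\sim t_r\inf J_t$, and every near-optimal sequence has $J_t(a,b)\to\inf J_t$.*

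*In particular, for fixed $\lambda$,*

$$\min_{\mathcal C_r}L\sim\mu R\,(k/r^2)^k,\qquad (a,b)\to(a^*,b^*),$$

*and, up to orthogonal changes of basis, $\frac{\sqrt k}{r}(A,\beta)\to\big(\sum_{j<k}e_je_{j+1}^\top,\;e_1\big)$.*

A fixed $\lambda$ therefore has no effect on the limiting predictor. Even $\lambda=r^{2k-1}$ gives teacher forcing.

### 4.2 Classification of Stationary Points

FPP is only expected to find stationary points, so one might hope that it settles near a good RNN solution and misses the global minimum. The next theorem describes all the possibilities with bounded spectral radius.

For $2\le m\le k$, let $\mathcal F_m$ consist of three teacher-forced fits. Each regresses $y_i$ on $o_i,\dots,o_{i-m+1}$ together with

- the previous $m$ targets, over $i>m$; or
- the previous $m-1$ targets, over $i>m$; or
- the previous $m-1$ targets, over $i\ge m$.

The last two are allowed for because $\beta^\top s_0$ acts as a free additional target. We also define the *reversed fit*, obtained by regressing $y_{i-1}$ on $(y_i,o_i)$ over $i>1$ and solving the fitted equation for $y_i$. None of these fits depends on $\lambda$.

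The number of *active units* of a network is $\dim\operatorname{span}\{(A^\top)^j\beta:j\ge0\}$.

**Theorem 2.** *Fix $\lambda$. Let $\theta_r$ be stationary on $\mathcal C_r$, along a sequence $r\to\infty$. Suppose that these networks are not memoryless, have $m$ active units, and have bounded spectral radius. Then, in a suitable orthonormal basis, each $\theta_r$ is an $m$-unit network padded with zeros. Let $(a,b)$ be the coefficients of this $m$-unit network.*

1. *If $m\ge2$, then $L\asymp r^{-2m}$ and the distance from $(a,b)$ to $\mathcal F_m$ tends to zero.*
2. *If $m=1$, then $(a,b)$ tends to the reversed fit along any subsequence on which $a_1$ stays away from zero.*
3. *If $m<k$, then $\theta_r$ is not a local minimizer on $\mathcal C_r$ for large $r$.*

The spectral bound can be any constant, so the theorem covers all stable networks with memory. The main step uses (8) to show that every active unit is a link of the delay line, with a gain of order $r$.

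### 4.3 Convergence Without Projection

Without the ball there are no stationary points with memory. The predictor can still converge while the weights diverge. Let $R'$ be the minimum of $\|\varepsilon\|^2$ subject to $a_0=1$ and $a_k=0$. Then $R<R'$ exactly when $a_k^*\ne0$.

**Theorem 3.** *Fix $\lambda$ and suppose $R<R''<R'$. For sufficiently small $\ell_0>0$, the open set*

$$\Omega=\big\{\theta:\ L(\theta)<\ell_0,\ \ L(\theta)\|\theta\|^{2k}<\mu k^kR''\big\}$$

*is nonempty and forward invariant under $d\theta/d\tau=-\nabla L(\theta)$. Every trajectory that enters it satisfies*

$$(a,b)\to(a^*,b^*),\qquad L\asymp\tau^{-k/(k+1)},\qquad \|\theta\|\asymp\tau^{1/(2k+2)}.$$

The proof compares the decrease of the loss with the growth of the norm, in the spirit of the margin argument of Lyu and Li (2020). Here $L$ is not homogeneous, and the required gradient inequality comes from (7).

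## 5 A Problem with Long-Term Dependencies

The bias of ARX estimates under target noise is classical (Ljung, 1999). Theorem 2 transfers it to FPP, and for long memories the effect is severe. Let $o_i$ and $\xi_i$ be independent standard normal variables, and consider the stationary process

$$z_i=\alpha z_{i-1}+\sqrt{1-\alpha^2}\,o_i,\qquad y_i=z_i+\sigma\xi_i .$$

Call a network *stable* if $A$ has spectral radius below one. Its *test error* is its steady-state mean squared error when run on its own on fresh data. Predicting zero has error $1+\sigma^2$. A one-unit RNN attains the optimal error $\sigma^2$.

**Corollary 1.** *Fix $k\ge2$ and $\lambda,\sigma,\delta>0$. For every $\alpha<1$ sufficiently close to $1$, the following holds almost surely for all large $n$, and then for all large $r$. Every stable stationary point of FPP on $\mathcal C_r$ has test error at least $1+\sigma^2-\delta$. The global minimizers are among these points.*

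## 6 Conclusion

We asked which predictor FPP selects at a finite penalty. For linear RNNs, the state variables let the network pass the targets to itself at a cost that is exponentially small in the width, and the result is teacher forcing. The size of the weights thus matters as much as $\lambda$ in determining what is learned.

Our theorems concern the one-step objective, a fixed buffer and a scalar target. We have not classified stationary points whose spectral radius diverges, and Theorem 3 does not cover all initializations. The bound (6) applies to ReLU networks, but we have not identified their limit. With a sliding buffer, each state receives only a limited number of updates. Whether this protects the online algorithm from the effect found here remains open.

## A Full Proofs

Superscripts on vectors denote coordinates. The letter $K$ denotes constants depending only on the data and $k$. To prove a bound or a limit along a sequence, it suffices to prove it along a further subsequence of every subsequence, and we do so freely.

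### A.1 Identities and a Lower Bound

Let $V$ have rows $v_0^\top,\dots,v_{k-1}^\top$, and write $v=v_{k-1}$. Let $C$ be the companion matrix defined by $(Cx)^j=x^{j+1}-a_jx^1$, with $x^{k+1}=0$. Let $B$ have rows $b_0^\top,\dots,b_{k-1}^\top$. By (2),

$$VA=CV,\qquad VU=B,\qquad \beta^\top=e_1^\top V. \tag{9}$$

The *companion network* $(C,B,e_1)$ has $V=I$ and coefficients $(a,b)$.

Set $\hat s_0=s_0$, $w_0=0$, $y_0=\hat y_0=\beta^\top s_0$ and $\rho_0=0$. This also defines $\varepsilon_k$ through (4), but the vector $\varepsilon$ always has only the entries $i>k$. For $0\le j<k\le i\le n$,

$$v_j^\top\hat s_{i-j}=v_{j+1}^\top\hat s_{i-j-1}-a_{j+1}\hat y_{i-j-1}+b_j^\top o_{i-j}+v_j^\top Aw_{i-j-1}.$$

The sum over $j$ telescopes. It gives (3) when $W=0$, and in general

$$\varepsilon_i=-\sum_{j=0}^ka_j\rho_{i-j}+\sum_{j=1}^k(v_j-a_j\beta)^\top w_{i-j},\qquad k\le i\le n. \tag{10}$$

Put $p_i=\mu w_i-\rho_i\beta$, with $p_0=p_{n+1}=0$, and $P=[p_1,\dots,p_n]$. Differentiating (1) gives

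$$p_i=A^\top p_{i+1}-\rho_i\beta+\tfrac12\nabla_{s_i}L,\qquad 0\le i\le n, \tag{11}$$

$$\tfrac12\nabla_AL=-\sum_ip_is_{i-1}^\top,\qquad \tfrac12\nabla_UL=-\sum_ip_io_i^\top,\qquad \tfrac12\nabla_\beta L=\sum_i\rho_i\hat s_i. \tag{12}$$

Identities (10)–(12) also hold for one unit.

**Lemma 1.** *Let $\|\theta\|\le r$ with $r\ge1$, and put $H=(r^2/k)^{k/2}$.*

*(a) We have $\|v\|\le H$. With $G=\|v\|+Kr^{k-1}\|a\|$,*

$$L\ge\varepsilon^\top(T_aT_a^\top+\mu^{-1}G^2I)^{-1}\varepsilon>0.$$

*(b) For fixed $\mu$, $L\gtrsim r^{-2k}$. If also $r\to\infty$ and $L=O(r^{-2k})$, then $(a,b)$ is bounded, $\|v\|\asymp r^k$, and $\mu\|\varepsilon\|^2\le(1+o(1))L\|v\|^2$.*

*(c) If $r\to\infty$, $a$ is bounded and $\|v\|\asymp r^k$, then $V$ is eventually invertible and $V^{-1}e_j=O(r^{-j})$.*

*Proof.* (a) By Cayley–Hamilton, $v=\pm\operatorname{adj}(A)^\top\beta$. The operator norm of $\operatorname{adj}(A)$ is the product of the $k-1$ largest singular values of $A$, so the AM–GM inequality gives $\|v\|\le H$.

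Write (10), for $i>k$, as $\varepsilon=-T_a\rho+Nw$. Each $v_j$ is homogeneous of degree $j+1$ in $(A,\beta)$, and $k\ge2$. Hence the operator norm of $N$ is at most $\sum_{j=1}^k\|v_j-a_j\beta\|\le G$. The matrix $F=[-T_a,\ N/\sqrt\mu]$ maps a vector of squared norm $L$ to $\varepsilon$. Thus $L\ge\varepsilon^\top(FF^\top)^{-1}\varepsilon$, which gives the bound.

(b) By (a),

$$\|\varepsilon\|\le\sqrt{L/\mu}\,\big(\|v\|+O(r^{k-1})\|a\|\big).$$

Assumption 1 gives $1\le\|(a,b)\|\le K\|\varepsilon\|$, so $L\gtrsim r^{-2k}$. If $L=O(r^{-2k})$, the second term on the right is $o(\|\varepsilon\|)$ and the first is bounded. The remaining claims follow.

(c) Suppose $(A,\beta)/r\to(\bar A,\bar\beta)$. Since $a$ is bounded, $\bar A$ is nilpotent and $v_j/r^{j+1}\to(\bar A^\top)^j\bar\beta$. The limit for $j=k-1$ is nonzero, so these $k$ vectors form a Jordan chain and are independent. Hence $\operatorname{diag}(r^{-1},\dots,r^{-k})V$ has an invertible limit. $\square$

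When $\bar A$ is nilpotent, we will use an orthonormal basis in which it is strictly upper triangular. In that basis put $c_1=\bar\beta^1$ and $c_j=\bar A_{j-1,j}$ for $j\ge2$. Then

$$(\bar A^\top)^{k-1}\bar\beta=c_1\cdots c_k\,e_k. \tag{13}$$

### A.2 Global Minimizers

**Proof of Theorem 1.** *Upper bound.* Fix $(a,b)$ with $a_k\ne0$. Put $\kappa=\mu/H^2$ and

$$\eta=(T_aT_a^\top+\kappa^{-1}I)^{-1}\varepsilon,\qquad \tilde\rho=-T_a^\top\eta,\qquad \xi=\eta/\kappa .$$

Then $\varepsilon=\xi-T_a\tilde\rho$ and $\|\tilde\rho\|^2+\kappa\|\xi\|^2=t_rJ_{t_r}(a,b)$. Both vectors are bounded independently of $\kappa$, since $\|\xi\|\le\|\varepsilon\|$ and $\|\tilde\rho\|^2\le J_1(a,b)$.

Run the companion network with $w_i=\xi_{i+k-1}e_k$, extending $\xi$ by zero. The map $s_0\mapsto(\hat y_1,\dots,\hat y_k)$ is an affine bijection, because $(C,e_1)$ is observable and $C$ is invertible. Choose $s_0$ so that $\hat y_i=y_i+\tilde\rho_i$ for $i\le k$. By (10), this equality then holds for all $i$. All the states are bounded. (The same argument with $W=0$ shows that every solution of (3) is a network output when $a_k\neq0$. This justifies the description of $\inf J_1$ in Section 2.)

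Now change basis by $Q=\operatorname{diag}(h^{-1},\dots,h^{-k})$. The readout becomes $he_1$, the superdiagonal entries become $h$, and every other entry of $\theta$ stays bounded. Hence $\|\theta\|^2=kh^2+O(1)$, and $\theta\in\mathcal C_r$ for a choice of $h$ with $h^k\sim H$. Its loss is

$$\|\tilde\rho\|^2+\mu h^{-2k}\|\xi\|^2\sim t_rJ_t(a,b).$$

Since $J_t$ is continuous and the condition $a_k\ne0$ is dense, $\limsup\,(\min_{\mathcal C_r}L)/t_r\le\inf J_t$.

*Lower bound.* In Lemma 1(a), $G^2\le H^2(1+K\|a\|^2/r)$. Also $t_rH^2/\mu=1-t_r$. Therefore, uniformly on $\mathcal C_r$,

$$L/t_r\ge\varepsilon^\top\big((1-t)I+tT_aT_a^\top+o(1)\|a\|^2I\big)^{-1}\varepsilon. \tag{14}$$

The map $T_a^\top$ is a full convolution, so it is injective for every nonzero $a\in\mathbb R^{k+1}$. By compactness, $\|a\|^2I\preceq KT_aT_a^\top$. If $t>0$, (14) thus gives $L/t_r\ge(1-o(1))J_t(a,b)$.

If $t=0$, (14) and Assumption 1 give $L/t_r\ge\|\varepsilon\|^2/(1+o(1)\|\varepsilon\|^2)$. Along a near-optimal sequence the left side is bounded. So $\varepsilon$ is bounded, and again $L/t_r\ge(1-o(1))J_t(a,b)$. Since $\inf J_t>0$ by Assumption 1, the first assertion follows.

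*Fixed $\lambda$.* Here $t_r\sim\mu/H^2$, and $J_0$ is a strictly convex quadratic. This gives the value of the minimum and $(a,b)\to(a^*,b^*)$. Lemma 1(b) then forces $\|v\|\sim H$. Any limit $(\bar A,\bar\beta)$ of $(A,\beta)/r$ has $\bar A$ nilpotent, norm at most one, and $|c_1\cdots c_k|=k^{-k/2}$ in (13). Equality in AM–GM gives $|c_j|=k^{-1/2}$ for all $j$, and all other entries vanish. Changing the signs of basis vectors finishes the proof. $\square$

### A.3 Stationary Points

The first lemma identifies the coefficients once the loss is known to be small. It requires only approximate stationarity, which we need for Theorem 3.

**Lemma 2.** *Fix $\mu$. Suppose that $r=\|\theta\|\to\infty$, $L=O(r^{-2k})$ and $\|\nabla L\|=O(L/r)$. Then the distance from $(a,b)$ to $\mathcal F_k$ tends to zero. If $a_k$ stays away from zero, then, with $u=v/\|v\|$,*

$$L\sim\mu R/\|v\|^2,\qquad \mu WW^\top=L\,(uu^\top+o(1)),\qquad U,S\to0 .$$

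*Proof.* All parts of Lemma 1 apply. In particular $\|v\|^2\asymp r^{2k}\asymp1/L$. Put $\pi_i=V^{-\top}p_i$. Row $j$ of $V^{-\top}$ is $O(r^{-j})$, so (9) and (11) give, for $0\le i\le n$,

$$\pi_i^j=\pi_{i+1}^{j-1}+O(L/r^3)\quad(j\ge2),\qquad \pi_i^1=-\sum_{j=1}^ka_j\pi_{i+1}^j-\rho_i+O(L/r^2).$$

Set $\eta_i=\pi_i^1$, with $\eta_i=0$ for $i>n$. Iterating the first equation and using $\pi_0=0$ in both, we obtain

$$\pi_i^j=\eta_{i+j-1}+O(L/r^3),\qquad \eta_1,\dots,\eta_{k-1}=O(L/r^3),\qquad a_k\eta_k=o(L). \tag{15}$$

The second equation also gives $\rho=O(\|\eta\|+L)$. Consequently

$$\mu w_i=V^\top\pi_i+\rho_i\beta=\eta_{i+k-1}v+O\big(r^{k-1}(\|\eta\|+L)\big).$$

Since $\|W\|=O(r^{-k})=O(r^kL)$, it follows that $\|\eta\|=O(L)$. Hence

$$\rho=O(L),\qquad \mu w_i=\eta_{i+k-1}v+O(r^{-k-1}). \tag{16}$$

Define the bounded numbers $\zeta_i=\|v\|^2\eta_i/\mu$. Equations (10), (15) and (16) yield

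$$\zeta_i=\varepsilon_i+o(1)\quad(k\le i\le n),\qquad a_k\zeta_k\to0 .$$

Next we use the gradients in the weights. By (12),

$$\sum_i\pi_io_i^\top=-\tfrac12V^{-\top}\nabla_UL=o(L),\qquad \sum_i\pi_i\,\beta^\top s_{i-1}=-\tfrac12V^{-\top}(\nabla_AL)\beta=o(L).$$

For $i\ge1$ we have $\beta^\top s_i=y_i+\rho_i+\beta^\top w_i=y_i+o(1)$, because $k\ge2$. For $i=0$ we have $|y_0|\le r^2$, so an error $O(L/r^3)$ multiplied by $y_0$ is still $o(L)$. Substituting (15) gives

$$\sum_{i=k}^n\zeta_io_{i-j+1}\to0,\qquad \sum_{i=k}^n\zeta_iy_{i-j}\to0,\qquad 1\le j\le k. \tag{17}$$

Suppose that $(a,b)$ and $\zeta$ converge. There are three cases.

- If $\lim a_k\ne0$, then $\zeta_k\to0$, and $y_0$ is bounded because $\varepsilon_k$ is. The limit of (17) is the system of normal equations for $(a^*,b^*)$.
- If $a_k\to0$ and $\zeta_k\to0$, discard the target equation with $j=k$. The rest are the normal equations of the second fit in $\mathcal F_k$.
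- If $\lim\zeta_k\ne0$, then $a_k\to0$, and the target equation with $j=k$ shows that $y_0$ is bounded. Thus $a_ky_0\to0$, and the other equations are the normal equations of the third fit.

Each system has a unique solution by Assumption 1.

In the first case $\sum_{i\ge k}\zeta_i^2\to R$, so (16) gives the claims about $L$ and $WW^\top$. Also $U=V^{-1}B\to0$. The vectors $x_i=Vs_i$ have bounded first coordinates and satisfy $x_i=Cx_{i-1}+O(1)$. Therefore $x_0^j=x_{j-1}^1+O(1)$ is bounded, and so are all the $x_i$. Hence $S\to0$. $\square$

We now consider a sequence as in Theorem 2. By Section 3, $\nu>0$, $\|\theta\|=r$ and $M\succeq0$.

**Lemma 3.** *Each $\theta$ is a stationary point of the $m$-unit problem padded with zeros. Moreover, $L\le\|y\|^2$ and $\nu=O(L/r^2)$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $\bigcap_j\ker(\beta^\top A^j)$. This subspace is invariant under $A$ and has dimension $k-m$. Since $\Pi\beta=0$ and $A\Pi=\Pi A\Pi$,

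$$0\le\operatorname{tr}(\Pi M)=-\|\Pi A(I-\Pi)\|^2-\|\Pi U\|^2-\|\Pi S\|^2 .$$

All three terms vanish. By (12), $\nu A\Pi=\sum_ip_i(\Pi s_{i-1})^\top=0$. This proves the first claim.

By (8) and (12), $\mu\|W\|^2=\nu\operatorname{tr}M\le\nu\|\beta\|^2=-\rho^\top\hat y$. Thus $L\le-\rho^\top y\le\sqrt L\,\|y\|$.

For the last claim, consider the semialgebraic set of all $\theta$ for which $\nabla L=-2\nu\theta$ with $\nu\|\theta\|^2>(k+1)L$. An unbounded semialgebraic set contains a $C^1$ curve $\theta(r)$ with $\|\theta(r)\|=r$ for all large $r$. This follows from definable choice and piecewise differentiability (van den Dries, 1998, Chapters 6 and 7). Along such a curve we would have

$$dL/dr=-2\nu r<-2(k+1)L/r .$$

Then $L=O(r^{-2k-2})$, contrary to Lemma 1(b). So the set is bounded. $\square$

In the next two lemmas we discard the padding. We twice use the following fact: if $N$ is nilpotent and $N^\top N\succeq NN^\top$, then $N=0$. Indeed, the difference has trace zero, so $N$ is normal.

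**Lemma 4.** *We have $\|\beta\|\asymp r$ and $\|P\|\gtrsim\sqrt L$.*

*Proof.* The inequality $\operatorname{tr}M\ge0$ says that $\|U\|^2+\|S\|^2\le\|\beta\|^2$. If $\beta=o(r)$, a limit $\bar A$ of $A/r$ would have norm one. It would also be nilpotent and satisfy $\bar A^\top\bar A\succeq\bar A\bar A^\top$, which is impossible. So $\|\beta\|\asymp r$.

We next find a unit vector $x\in\mathbb C^m$ with $\|Ax\|=O(1)$ and $|\beta^\top x|\asymp r$. Take a unitary basis $u_1,\dots,u_m$ in which $A$ is upper triangular, and suppose that every $\beta^\top u_l/r$ converges. Let $j$ be the first index with a nonzero limit. Let $A_j$ be the restriction of $A$ to the invariant subspace spanned by $u_1,\dots,u_j$. For $l<j$, the vector

$$x_l=u_l-\frac{\beta^\top u_l}{\beta^\top u_j}u_j=u_l+o(1)$$

satisfies $\beta^\top x_l=0$. Hence $M\succeq0$ gives $\|A_jx_l\|\ge\|A^*x_l\|\ge\|A_j^*x_l\|$.

Suppose $\|A_j\|\to\infty$. The diagonal of $A_j$ is bounded, so $A_j/\|A_j\|$ has a nonzero, strictly upper triangular limit $N$. It satisfies $\|Ne_l\|\ge\|N^*e_l\|$ for $l<j$. Its first column is zero, so its first row is zero. Then its second column is zero, and so on, until $N=0$. This contradiction shows that $A_j$ is bounded, and we take $x=u_j$.

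Multiplying (11) by $x^\top$ gives $r\|\rho\|\lesssim\|P\|+\nu r$. Also $\mu\|W\|\le\|P\|+r\|\rho\|$. By Lemma 3, $\sqrt L\lesssim\|P\|+L/r$, and $L/r=o(\sqrt L)$. $\square$

**Lemma 5.** *We have $\|v_{m-1}\|\asymp r^m$.*

*Proof.* Apply Gram–Schmidt to $\beta,A^\top\beta,\dots,(A^\top)^{m-1}\beta$. In the resulting basis $\beta=h_1e_1$, the entries of $A$ above the superdiagonal vanish, and $h_j:=A_{j-1,j}>0$ for $j\ge2$. The last coordinate of $v_{m-1}$ is $h_1\cdots h_m$. Since $v_{m-1}=O(r^m)$ and $h_1\asymp r$, it suffices to prove $h_j\asymp r$ for $j\ge2$.

Let $\Pi_j$ project onto coordinates $j,\dots,m$, and put $D_j=\Pi_jA\Pi_j$. For $j\ge2$,

$$0\le\operatorname{tr}(\Pi_jM)=h_j^2-\|\Pi_jA(I-\Pi_j)\|^2-\|\Pi_jU\|^2-\|\Pi_jS\|^2. \tag{18}$$

Since $\Pi_jP=\mu\Pi_jW$, equations (8) and (18) imply

$$\|\Pi_jP\|\le\sqrt{\mu\nu}\,h_j,\qquad \|\Pi_jS\|\le h_j. \tag{19}$$

Coordinate $j$ of (11), for $0\le i<n$, now gives

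$$h_j\|e_{j-1}^\top P\|\le(1+\|D_j\|)\,\|\Pi_jP\|+\nu h_j. \tag{20}$$

Suppose that $\theta/r$ converges, and that $j\ge2$ is the first index with $h_j=o(r)$. By (18), the limit $\bar A$ is block diagonal with respect to $\Pi_j$. Its lower block $\bar D$ is nilpotent, and $M\succeq0$ gives $\bar D^\top\bar D\succeq\bar D\bar D^\top$. Hence $D_j=o(r)$.

Insert (19) into (20) and divide by $h_j$, which is positive. Together with (19) and Lemma 3, this gives

$$\|\Pi_{j-1}P\|=o(r\sqrt\nu)+\nu=o(\sqrt L).$$

For $l=j-1,\dots,2$ we have $h_l\asymp r$, so (20) gives $\|e_{l-1}^\top P\|\lesssim\|\Pi_lP\|+\nu$. Descending through these indices yields $\|P\|=o(\sqrt L)$, contrary to Lemma 4. $\square$

**Proof of Theorem 2.** The padding is given by Lemma 3. The function $L+\nu\|\theta\|^2$ has zero gradient at $\theta$ and is convex in $(U,S)$. Hence $(U,S)$ minimizes it for the given $(A,\beta)$. We use this to bound $L$.

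*Part 1.* By Lemmas 5 and 1(c), $V^{-1}e_j=O(r^{-j})$. Consider the competitor with $U=0$ and $s_i=V^{-1}x_i$, where $x_0^1=0$ and $x_i=Cx_{i-1}+\omega_ie_m$. Set $\omega_i=0$ for $i>n-m+1$. The map

$$(x_0^2,\dots,x_0^m,\omega_1,\dots,\omega_{n-m+1})\mapsto(\hat y_1,\dots,\hat y_n)$$

is lower triangular, with unit diagonal and bounded entries. So we can achieve $\hat y=y$ with bounded $x_i$ and $\omega_i$. This competitor has $W=O(r^{-m})$ and $S=O(1/r)$. Hence $L\le O(r^{-2m})+O(\nu/r^2)$, and Lemma 3 gives $L=O(r^{-2m})$. Also $\|\nabla L\|=2\nu r=O(L/r)$. Lemmas 1(b) and 2, with $m$ in place of $k$, prove Part 1.

*Part 2.* Here $A=-a_1$ and $\beta$ are scalars, with $|A|\asymp1$ and $|\beta|\asymp r$. The competitor $U=0$, $s_{i-1}=y_i/(A\beta)$, $s_n=0$ gives $L=O(r^{-2})$, and so $\nu=O(r^{-4})$. By (10), $\varepsilon_i=A\beta w_{i-1}+o(1)$ for $i\ge2$. Thus $\varepsilon$ and $b$ are bounded, and

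$$A\beta s_{i-1}=y_i-b_0^\top o_i+o(1),\qquad 1\le i\le n.$$

Equation (11) reads $Ap_i=\mu w_{i-1}+\nu s_{i-1}$. Hence $\beta p_1\to0$, and $A^2\beta p_i=\mu\varepsilon_i+o(1)$ for $i\ge2$. By (12),

$$\beta\sum_ip_io_i=\nu b_0\to0,\qquad \beta^2\sum_ip_is_{i-1}=\nu\beta^2A\to0 .$$

Any limit therefore satisfies $\sum_{i\ge2}\varepsilon_io_i=0$ and $\sum_{i\ge2}\varepsilon_iy_i=0$. Since $-\varepsilon_i/A=y_{i-1}-(y_i-b_0^\top o_i)/A$, these are the normal equations of the reversed fit.

*Part 3.* Take a unit vector $e$ in the padding, and a unit vector $u$ in the active subspace with $\|P^\top u\|^2\ge\|P\|^2/k$. Replace $A$ by $A+\delta ue^\top$ and $s_i$ by $s_i+\delta z_ie$, where $z_i=u^\top p_{i+1}/(\mu+\nu)$. This changes $\hat s_i$ by $\delta^2z_{i-1}u$. The change in $L+\nu\|\theta\|^2$ is at most

$$\delta^2\Big(\nu+(\mu+\nu)\|z\|^2-2\sum_iz_{i-1}u^\top p_i\Big)+O(\delta^4)=\delta^2\Big(\nu-\frac{\|P^\top u\|^2}{\mu+\nu}\Big)+O(\delta^4).$$

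The coefficient of $\delta^2$ is negative for large $r$, by Lemmas 3 and 4. The perturbation is orthogonal to $\theta$, so rescaling back to the sphere moves the point by $O(\delta^2)$. This changes $L+\nu\|\theta\|^2$ by only $O(\delta^3)$. Hence $L$ decreases along a curve in $\mathcal C_r$. $\square$

### A.4 Gradient Flow

Define

$$\Phi=(\mu k^kR/L)^{1/(2k)},\qquad \gamma=(R/R'')^{1/(2k)}<1 .$$

The second condition defining $\Omega$ is $\Phi>\gamma\|\theta\|$.

**Lemma 6.** *Along any sequence with $\Phi>\gamma\|\theta\|$ and $L\to0$, we have $\liminf\|\nabla\Phi\|\ge1$.*

*Proof.* Since $L$ is positive and continuous, $r=\|\theta\|\to\infty$. Also $L=O(r^{-2k})$. We may assume $\|\nabla\Phi\|\le1$, and then $\|\nabla L\|=2kL\|\nabla\Phi\|/\Phi=O(L/r)$. Lemma 1 gives $\|\varepsilon\|^2\le R''+o(1)$. Since $R''<R'$, the coefficient $a_k$ stays away from zero, and all conclusions of Lemma 2 hold.

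Suppose $(A,\beta)/r\to(\bar A,\bar\beta)$, and use the basis of (13). Every $c_j$ is nonzero, $u\to\pm e_k$, and

$$\Phi/r\to\sqrt k\,|c_1\cdots c_k|^{1/k}.$$

Perturb the limit pair by replacing each $c_j$ with $c_j+\delta/c_j$. For small $\delta$ the recurrent matrix remains nilpotent, and the matrix $V(\delta)$ of the perturbed pair remains invertible. By (9), the perturbation is the change of basis $Q(\delta)=V(\delta)^{-1}V(0)$.

Put $X=Q'(0)$ and $q=\sum_jc_j^{-2}$. The perturbation has speed $\sqrt q$, and $U,S\to0$, so $\|X\cdot\theta\|\sim r\sqrt q$. The vector in (13) transforms by $Q^{-\top}$, and the logarithm of its norm has derivative $q$. Thus $e_k^\top Xe_k=-q$. By (7) and Lemma 2,

$$\|\nabla L\|\ge\frac{|\langle\nabla L,X\cdot\theta\rangle|}{\|X\cdot\theta\|}\sim\frac{2L\sqrt q}{r}.$$

AM–GM gives $\sqrt q\ge\sqrt k\,|c_1\cdots c_k|^{-1/k}$. Therefore $\|\nabla\Phi\|=\Phi\|\nabla L\|/(2kL)\ge1-o(1)$. $\square$

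**Proof of Theorem 3.** By Lemma 6, we can choose $\ell_0$ so that $\|\nabla\Phi\|\ge\gamma$ on $\Omega$. By Theorem 1, $\Omega$ contains the minimizers on all large balls. The flow exists for all positive times because $\int\|\dot\theta\|^2\,d\tau\le L(\theta(0))$. Along it,

$$\dot\Phi=\|\nabla\Phi\|\,\|\dot\theta\|=2kL\|\nabla\Phi\|^2/\Phi. \tag{21}$$

Inside $\Omega$, the first equality shows that $\Phi-\gamma\|\theta\|$ is nondecreasing. Since $L$ is nonincreasing, $\Omega$ is forward invariant.

The second equality gives $\dot\Phi\gtrsim\Phi^{-2k-1}$, and hence $L=O(\tau^{-k/(k+1)})$. By Cauchy–Schwarz, the length of the trajectory on $[\tau,2\tau]$ is at most $\sqrt{\tau L(\theta(\tau))}$. Summing over dyadic intervals gives $\|\theta\|=O(\tau^{1/(2k+2)})$. The two matching lower bounds follow from $L\gtrsim\|\theta\|^{-2k}$.

Finally, Lemma 6 and (21) give $\dot\Phi\ge(1-o(1))\|\dot\theta\|$. Since $\|\theta\|\to\infty$, it follows that $\liminf\Phi/\|\theta\|\ge1$. So $\theta(\tau)$ is near-optimal on the ball of radius $\|\theta(\tau)\|$, and Theorem 1 gives $(a,b)\to(a^*,b^*)$. $\square$

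### A.5 The Long-Memory Problem

**Proof of Corollary 1.** As $\alpha\to1$, the covariance of $(y_i,\dots,y_{i-k},o_i,\dots,o_{i-k+1})$ tends to the positive definite matrix $\operatorname{diag}(\mathbf 1\mathbf 1^\top+\sigma^2I,\ I)$. For $\alpha$ near $1$, the ergodic theorem shows that Assumption 1 holds almost surely for large $n$. It also shows that each of the finitely many fits in Theorem 2 converges to its population version.

For a population fit using $l$ previous targets, the limiting covariance gives $b\to0$ and $a_1,\dots,a_l\to-1/(l+\sigma^2)$ as $\alpha\to1$. Thus $\sum_{j\ge1}|a_j|$ stays below one and away from one, and the fit is stable. By (3), the standard deviation of its steady-state output is at most

$$\frac{\sum_j|b_j|}{1-\sum_{j\ge1}|a_j|}\longrightarrow0 .$$

Its test error therefore tends to $1+\sigma^2$. The recurrent weight of the population reversed fit tends to $1+\sigma^2$, so that fit is unstable.

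Fix $\alpha$ so close to $1$ that $1-\alpha^2<\delta$, the reversed fit has recurrent weight above one, and all other fits are stable with test error above $1+\sigma^2-\delta$. These conditions are open in the coefficients, so they hold for the sample fits when $n$ is large.

Suppose now that there are stable stationary points with $r\to\infty$ and test error below $1+\sigma^2-\delta$. They cannot approach any of these fits. By Theorem 2, along a subsequence they are either memoryless or have one active unit with recurrent weight tending to zero. In both cases the output is a multiple of $\sum_{j\ge0}\phi^jo_{i-j}$ with $\phi\to0$. The squared correlation of this sum with $z_i$ is

$$\frac{(1-\alpha^2)(1-\phi^2)}{(1-\alpha\phi)^2}\longrightarrow1-\alpha^2<\delta .$$

So the test error eventually exceeds $1+\sigma^2-\delta$, a contradiction.

The coefficients of the global minimizers tend to $(a^*,b^*)$ by Theorem 1, so these minimizers are stable for large $r$. $\square$
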